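# Tracing-Robust Augmented Shuffle Protocols: The Exact Trade-off between Accuracy and Dummies under Pure Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

In a local-noise-free protocol, users encrypt their true values, and a shuffler provides DP (Differential Privacy) by discarding some ciphertexts and inserting dummies. Murakami, Sei, and Eriguchi gave a sufficient condition for such a protocol to stay private when users reveal their inputs to the data collector. Their pure-DP protocol has squared error of order $1/n$ for $n$ users, whereas the central model achieves order $1/n^2$.

In this paper, we replace their condition with a necessary and sufficient one. It allows any correlation between sampling and dummies, and it covers stronger colluders who can *trace* their own ciphertexts through the shuffler. We then determine, including the leading constant, the optimal trade-off between error and the number of dummies under pure $\varepsilon$-DP against such colluders. The trade-off has an explicit sharp threshold $b^*(\varepsilon)$. With $bn$ dummies per item and $b<b^*$, the optimal error is an explicit constant times $1/n$. For $b>b^*$, our protocol has error at most $8(d-1)/(\varepsilon^2n^2)$ on $d$ items. Our protocols work with any public-key encryption scheme and retain the original guarantee against poisoning.

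## 1. Introduction

DP (Differential Privacy) [4] limits what a released statistic reveals about one person. The shuffle model [5, 6] provides it without a trusted data collector by permuting noisy reports. Because users supply the noise, this model is exposed to users who collude with the collector [7] and to fake users who poison the estimate [8].

Murakami et al. [1] countered both attacks with *local-noise-free protocols*. Their shuffler samples the encrypted inputs independently and adds an independent number of dummies for each item. Their main theorem says that if a related binary mechanism is $(\frac\varepsilon2,\frac\delta2)$-DP, then the protocol is $(\varepsilon,\delta)$-DP however many users disclose their inputs. The resulting protocols have either central-model accuracy (SAGeo-Shuffle) or pure DP (S1Geo-Shuffle), but not both.

One could try to obtain both by correlating the shuffler's decisions. However, with a general public-key encryption scheme, the shuffler forwards ciphertexts unchanged. A colluder can therefore hand her ciphertext to the collector, who sees whether it was discarded. We call this *tracing*. Tracing is harmless under independent sampling, but under correlated sampling it exposes the shuffler's randomness. An improvement of [1] that keeps both collusion resistance and the freedom to use any encryption scheme must withstand it.

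We characterize the protocols that withstand tracing and find the asymptotically best pure-DP protocols among them.

**Our Contributions.** We prove the following results.

- We give an exact privacy reduction (Theorem 2). It strengthens the main theorem of [1] in three ways: the condition is necessary as well as sufficient, correlations are allowed, and colluders may trace.
- We propose two pure-DP protocols. SUGeo-Shuffle more than halves the leading error term of S1Geo-Shuffle with $O(1)$ dummies per item. SJoint-Shuffle covers every accuracy level from there down to that of the central model.
- We prove that SJoint-Shuffle attains the optimal trade-off, with the exact leading constant, among all tracing-robust local-noise-free protocols and all estimators (Theorem 6, our main result). This holds for fixed $\varepsilon$ and $d=o(n/\log n)$. At $\varepsilon=1$, the threshold for central accuracy is about $0.18n$ dummies per item.
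- For coalitions of at most $t$ users, where $d\log n\le t\le n/2$, we show that central accuracy costs $\Theta(t)$ dummies per item (Theorem 7).

## 2. Related Work

**Pure/Augmented Shuffle DP.** The closest work is [1]. Its authors later extended it to large domains [2] and to trusted processors with side channels [3]. Those works still obtain $\delta=0$ through independent sampling, at a cost in accuracy. Ghazi et al. [9] achieve pure DP and near-central error for counting with an ordinary shuffler. Their users add noise and send many messages, so their protocol lacks the robustness guarantees of [1].

**Collusion Attacks.** Wang et al. [7] studied collusion between users and the collector. Recognizing one's own messages at the output of a mix is a classical attack [14]. To our knowledge, its effect on the accuracy of augmented shuffle protocols has not been quantified.

**Pure DP and Dummies.** Non-negative padding alone cannot give pure DP [12]. Feldman et al. [13] use such padding to hide batch sizes under approximate DP. A folklore technique removes $\delta$ by replacing the output with a uniform one with small probability; see [10, Lemma 3.2] and [11]. Section 4.1 shows that a single tracing colluder defeats it. Our protocols keep its idea of a rare covering branch, but build that branch differently.

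**Techniques.** Our main noise distribution is a lattice version of the $K$-norm mechanism [15]; see also [16]. The prior in our error bound follows classical minimax estimation [17]. Our analysis of recursion (4) resembles barrier arguments for time-inhomogeneous branching random walks [18], but uses no result from that theory.

## 3. Preliminaries

### 3.1 Notations

There are $n$ users and $d\ge2$ items. A database $D=(x_1,\dots,x_n)\in[d]^n$ has histogram $h=\sum_i\mathbf e_{x_i}$ and frequency vector $f=h/n$, where $\mathbf e_a$ is the $a$-th unit vector. We write $\mathbf 1$ for the all-ones vector, $|z|=\sum_jz_j$, $\min z=\min_jz_j$, and $(x)_+=\max\{x,0\}$. Vector inequalities are coordinatewise, and logarithms are natural.

The budget $\varepsilon>0$ is fixed. Constants in $O(\cdot)$ depend only on $\varepsilon$. Let
$$\sigma^2=\frac{2e^{-\varepsilon/2}}{(1-e^{-\varepsilon/2})^2}=\frac1{2\sinh^2(\varepsilon/4)}\le\frac8{\varepsilon^2}.$$
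This is the variance of the two-sided geometric noise that the standard central mechanism adds to each count.

### 3.2 DP (Differential Privacy)

Two distributions $P,Q$ are *$(\varepsilon,\delta)$-close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$.

**Definition 1.** Let $\Omega\subsetneq[n]$. Two databases are *$\Omega$-neighboring* if they differ in exactly one entry and its index lies outside $\Omega$. An algorithm is *$(\varepsilon,\delta)$-DP for $\Omega$-neighboring databases* if its outputs on every such pair are $(\varepsilon,\delta)$-close. We omit $\Omega$ when it is empty and $\delta$ when it is zero.

### 3.3 Augmented Shuffle DP Model

In the protocol $\mathcal S_{\mathcal D,\beta}$ of [1], the shuffler keeps each input independently with probability $\beta$. It adds $z_j\sim\mathcal D$ dummies of item $j$, independently for each $j$, and permutes everything. Let $P_x$, for $x\in\{0,1\}$, be the law of $ax+z$ for independent $a\sim\mathrm{Ber}(\beta)$ and $z\sim\mathcal D$.

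**Theorem 1** (Murakami et al. [1]). *If $P_0$ and $P_1$ are $(\frac\varepsilon2,\frac\delta2)$-close, then for every $\Omega\subsetneq[n]$, the shuffled output of $\mathcal S_{\mathcal D,\beta}$ together with $(x_i)_{i\in\Omega}$ is $(\varepsilon,\delta)$-DP for $\Omega$-neighboring databases.*

As in [1], the shuffler follows the protocol and does not collude with the collector. Privacy against the shuffler comes from encryption. We analyze statistical privacy against the collector.

### 3.4 Data Poisoning and Collusion with Users

**Data Poisoning.** An attacker adds $n'$ fake users, each of whom submits any item, in order to promote a nonempty set $\mathcal T\subseteq[d]$. The gain $G_{\mathrm{MGA}}$ is the largest possible increase in $\sum_{j\in\mathcal T}\mathbb E[\hat f_j]$, where $\hat f$ is the estimate [8]. Put $\lambda=n'/(n+n')$ and $f_T=\sum_{j\in\mathcal T}f_j$.

**Collusion with Users.** Let $R\subseteq[n]$ be the set of users whose ciphertexts are discarded. Tracing colluders $\Omega$ reveal $R\cap\Omega$ as well as their inputs.

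**Definition 2.** A protocol provides *tracing-robust $(\varepsilon,\delta)$-DP* if, for every $\Omega\subsetneq[n]$, its shuffled output together with $(x_i)_{i\in\Omega}$ and $R\cap\Omega$ is $(\varepsilon,\delta)$-DP for $\Omega$-neighboring databases.

By post-processing, this implies the guarantee in Theorem 1.

### 3.5 Utility and Communication Cost

The *loss* of a protocol is $\max_D\mathbb E\|\hat f-f\|_2^2$. Genuine ciphertexts account for between $n$ and $2n$ transmissions in every protocol, so we measure communication by the expected number of dummies.

## 4. Proposed Protocols

Section 4.1 gives the idea, and Sections 4.2 and 4.3 develop the framework. Sections 4.4 and 4.5 present the protocols. Sections 4.6 and 4.7 establish optimality and compare with [1]. All proofs are in the appendix.

### 4.1 Motivation and Overview

**Motivation.** Suppose the shuffler usually keeps every input, but with small probability discards them all and sends a uniformly random histogram. A colluder who finds her ciphertext in the output then knows that nothing was discarded. Each output count becomes a certain upper bound on the true count, and pure DP fails.

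**Overview.** Consider an execution with $k$ discarded inputs and $m$ dummies of item $j$, in which the victim's input is kept and differs from $j$. The same view must be plausible when the victim holds $j$. If all other users trace, only two explanations remain: there was one fewer dummy of item $j$, or the victim was discarded too. Each explanation must in turn be explainable.

This yields a recursion in $(k,m)$. Its largest solution bounds every tracing-robust protocol. Used as a table of sampling weights, the same solution gives an optimal protocol.

### 4.2 Framework for Local-Noise-Free Protocols

A *local-noise-free protocol* consists of an arbitrary distribution of a pair $(R,Z)$, with $R\subseteq[n]$ and $Z\in\mathbb Z_{\ge0}^d$, and an arbitrary estimator. The shuffler proceeds as follows.

1. Draw $(R,Z)$ independently of the inputs.
2. Discard the ciphertexts of the users in $R$.
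3. Add $Z_j$ encrypted dummies of each item $j$, and shuffle.

The shuffled values are equivalent to their histogram $Y=Z+\sum_{i\notin R}\mathbf e_{x_i}$. We write $K=|R|$ and $p(B,z)=\Pr[R=B,\,Z=z]$. In particular, $p(B,z)=0$ if $z$ has a negative entry.

### 4.3 Theoretical Properties of Our Framework

**Privacy and Robustness.** For $i\in[n]$, define the single-user mechanism
$$\mathcal M_i(x)=\big(R\setminus\{i\},\ Z+1_{i\notin R}\,\mathbf e_x\big),\qquad x\in[d].$$

**Theorem 2.** *A protocol provides tracing-robust $(\varepsilon,\delta)$-DP if and only if every $\mathcal M_i$ is $(\varepsilon,\delta)$-DP. For $\delta=0$, this holds if and only if*
$$p(B,z)\le e^\varepsilon p(B,\,z+\mathbf e_a-\mathbf e_j)+(e^\varepsilon-1)\,p(B\cup\{i\},\,z+\mathbf e_a)\tag{1}$$
*for all $B\subseteq[n]$, $i\notin B$, $z\in\mathbb Z^d_{\ge0}$, and $a,j\in[d]$.*

**Corollary 1.** *$\mathcal S_{\mathcal D,\beta}$ provides tracing-robust $(\varepsilon,\delta)$-DP if and only if $P_1\times P_0$ and $P_0\times P_1$ are $(\varepsilon,\delta)$-close. For $\delta=0$, the condition is*
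$$\sup_o\log\frac{P_1(o)}{P_0(o)}+\sup_o\log\frac{P_0(o)}{P_1(o)}\le\varepsilon,$$
*where $o$ ranges over the union of the supports.*

Theorem 1 follows from Corollary 1 by basic composition. The poisoning guarantee of [1] also carries over, by the argument given there.

**Proposition 1.** *Suppose that, for every number of users, all users have the same discard probability, this probability is below one, and $\mathbb E|Z|<\infty$. Then*
$$\hat f=\frac{Y-\mathbb E Z}{n-\mathbb EK}\tag{2}$$
*is unbiased, and $G_{\mathrm{MGA}}=\lambda(1-f_T)$.*

**Utility and Communication Cost.** For $v\ge0$, let
$$\psi(v)=\varepsilon v+(1+v)\log(1+v)-v\log v,$$
with $\psi(0)=0$. Define the trade-off function and the threshold by
$$\Phi(\kappa)=\int_0^\infty\Big(\frac1{1+(e^\varepsilon-1)e^{\psi(v)}}-\kappa\Big)_+dv,\qquad b^*=\Phi(0).\tag{3}$$
The function $\Phi$ is continuous and convex on $[0,1]$. It decreases strictly on $[0,e^{-\varepsilon}]$ and vanishes on $[e^{-\varepsilon},1]$. Numerical integration gives $b^*\approx0.18$ at $\varepsilon=1$.

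We now state the recursion from Section 4.1. Let $r_k=(e^\varepsilon-1)\frac{k+1}{n-k}$ for $0\le k<n$. Set $\rho(k,-1)=0$ for all $k$, and $\rho(n,m)=1$ for $m\ge0$. For $k<n$ and $m\ge0$, set
$$\rho(k,m)=\min\{1,\ e^\varepsilon\rho(k,m-1)+r_k\,\rho(k+1,m)\}.\tag{4}$$
Then $\rho(k,m)$ is nondecreasing in $m$. Our key lemma locates its transition from $0$ to $1$.

**Lemma 1.** *There is $C=C(\varepsilon)$ such that for large $n$, all $0\le k\le n$, and all $m\ge0$:*

*(a) $\rho(k,m)\le n^C e^{-\varepsilon(n\Phi(k/n)-m)}$;*

*(b) $\rho(k,m)=1$ whenever $m\ge n\Phi(k/n)+C\sqrt n\log n$.*

Part (a) limits every protocol in the framework.

**Theorem 3.** *Consider a protocol with any estimator, and let $\kappa=\mathbb EK/n$.*

*(a) Its loss is at least $\displaystyle\Big(1-\frac1d\Big)\frac{\kappa}{(1-\kappa)n+\sqrt n}$.*

*(b) If it provides tracing-robust $\varepsilon$-DP, then $\mathbb EZ_j\ge n\Phi(\kappa)-O(\log n)$ for every item $j$.*

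### 4.4 SUGeo-Shuffle (Sample, Unevenly Budgeted Geometric Dummies, and Shuffle)

**Protocol.** Choose $\varepsilon_1\in(0,\varepsilon)$. Run $\mathcal S_{\mathcal D,\beta}$ with estimator (2) and
$$\beta=1-e^{-\varepsilon_1},\qquad\mathcal D(m)=(1-q)q^m,\qquad q=\frac{\beta}{e^{\varepsilon-\varepsilon_1}-1+\beta}.$$
S1Geo-Shuffle is the case $\varepsilon_1=\varepsilon/2$.

**Theoretical Properties.** The ratio $P_1(o)/P_0(o)$ equals $e^{-\varepsilon_1}$ at $o=0$. It equals $1-\beta+\beta/q=e^{\varepsilon-\varepsilon_1}$ for $o\ge1$. Corollary 1 therefore gives tracing-robust $\varepsilon$-DP. Adding the binomial and geometric variances gives the loss
$$\frac1{(e^{\varepsilon_1}-1)n}+\frac{qd}{(1-q)^2\beta^2n^2}.$$
For $\varepsilon=1$ and $\varepsilon_1=0.9$, the first term falls from $1.54/n$ to $0.69/n$, with fewer than six expected dummies per item.

### 4.5 SJoint-Shuffle (Sample, Jointly Drawn Dummies, and Shuffle)

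**Protocol.** The parameter is an integer $k_0\in[0,e^{-\varepsilon}n]$, the typical number of discarded inputs. Let $m_0$ be the least $m$ with $\rho(k_0,m)=1$. It exists because $\rho(k_0,m)$ is positive for $m\ge0$ and grows by a factor of at least $e^\varepsilon$ until it reaches $1$. Put
$$L=\lceil(3d+12)\varepsilon^{-1}\log n\rceil,\qquad\tau=e^{-\varepsilon L},\qquad\nu=m_0+L.$$
On the lattice $\Lambda=\{w\in\mathbb Z^d:\sum_jw_j=0\}$, let $\omega(w)=e^{-\varepsilon\|w\|_1/2}$. For $k_0\le k\le n$ and $z\in\mathbb Z_{\ge0}^d$ with $|z|=d\nu+k-k_0$, define
$$F(k,z)=\tau\,\rho(k,\min z)+1_{k=k_0}\big(\omega(z-\nu\mathbf 1)-\tau\big)_+.\tag{5}$$
Set $F=0$ elsewhere.

The shuffler draws $(K,Z)$ with probability proportional to $F$ and takes $R$ to be a uniform $K$-subset of $[n]$. It always outputs exactly $N=n-k_0+d\nu$ ciphertexts. The collector uses (2).

The second term of (5) carries almost all the probability. The first term supplies the chain of alternative explanations.

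**Privacy and Robustness.** Proposition 1 gives the poisoning guarantee. Privacy holds exactly, with no asymptotics.

**Theorem 4.** *For all $n,d\ge2$, SJoint-Shuffle provides tracing-robust $\varepsilon$-DP.*

**Utility and Communication Cost.** The following bounds match Theorem 3.

**Theorem 5.** *There is $n_0(\varepsilon)$ such that for $n\ge n_0(\varepsilon)$ and $2\le d\le n$, SJoint-Shuffle has loss at most*
$$\Big(1-\frac1d\Big)\frac{k_0}{(n-1)(n-k_0)}+\frac{(d-1)\sigma^2}{(n-k_0)^2}.$$
*It uses at most $n\Phi(k_0/n)+O((\sqrt n+d)\log n)$ expected dummies per item.*

### 4.6 Optimality

Let $\mathcal L_n(b)$ be the infimum of the loss over all local-noise-free protocols with tracing-robust $\varepsilon$-DP and $\mathbb E|Z|\le bdn$.

**Theorem 6** (Main result). *Fix $\varepsilon>0$ and $b>0$. Let $n\to\infty$ with $2\le d=o(n/\log n)$.*

*(a) If $b\le b^*$, let $\kappa_b\in[0,e^{-\varepsilon})$ solve $\Phi(\kappa_b)=b$. Then*
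$$\mathcal L_n(b)=\Big(1-\frac1d\Big)\Big(\frac{\kappa_b}{1-\kappa_b}+o(1)\Big)\frac1n.$$

*(b) If $b>b^*$, then for all large $n$,*
$$\mathcal L_n(b)\le\frac{(d-1)\sigma^2}{n^2}\le\frac{8(d-1)}{\varepsilon^2n^2}.$$

*SJoint-Shuffle achieves both bounds.*

The cost of tracing is not peculiar to coalitions of $n-1$ users. It grows linearly with the size of the coalition.

**Theorem 7.** *Fix $\varepsilon>0$, and let $n\to\infty$ with $d\log n\le t\le n/2$. Require tracing-robust $\varepsilon$-DP only for $|\Omega|\le t$. Then $O(t)$ expected dummies per item suffice for loss at most $(d-1)\sigma^2/n^2$, and $\Omega(t)$ per item are necessary for loss $o(1/n)$.*

### 4.7 Comparison with Existing Protocols

Table 1 lists leading terms for fixed $d$ and $\varepsilon$. Every protocol in it is tracing-robust and has $G_{\mathrm{MGA}}=\lambda(1-f_T)$.

**Table 1.** Local-noise-free protocols ($0<\varepsilon_1<\varepsilon$ and $0<\kappa<e^{-\varepsilon}$ are fixed).

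| Protocol | Privacy | Loss | Dummies per item |
|---|---|---|---|
| SAGeo-Shuffle, $\beta=1$ [1] | $(\varepsilon,\delta)$ | $\le d\sigma^2/n^2$ | $\frac2\varepsilon\log\frac1\delta$ |
| S1Geo-Shuffle [1] | $\varepsilon$ | $\frac1{(e^{\varepsilon/2}-1)n}$ | $e^{-\varepsilon/2}$ |
| SUGeo-Shuffle | $\varepsilon$ | $\frac1{(e^{\varepsilon_1}-1)n}$ | $\frac{1-e^{-\varepsilon_1}}{e^{\varepsilon-\varepsilon_1}-1}$ |
| SJoint-Shuffle, $k_0=\lfloor\kappa n\rfloor$ | $\varepsilon$ | $\frac{(1-1/d)\kappa}{(1-\kappa)n}$ | $\Phi(\kappa)n$ (optimal) |
| SJoint-Shuffle, $k_0=0$ | $\varepsilon$ | $\le(d-1)\sigma^2/n^2$ | $b^*n$ (optimal) |

The two ends of the trade-off are as follows.

- With $o(n)$ dummies per item, Theorems 3 and 5 show that the best loss is asymptotic to $\frac{1-1/d}{(e^\varepsilon-1)n}$. This improves on S1Geo-Shuffle by the factor $\frac d{d-1}(e^{\varepsilon/2}+1)$.
- With $(b^*+o(1))n$ dummies per item, we obtain $\delta=0$ and a loss bound below that of SAGeo-Shuffle. No smaller constant allows even loss $o(1/n)$.

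## 5. Conclusions

We characterized the local-noise-free protocols that remain private when colluders trace their ciphertexts, and we determined their optimal trade-off under pure DP. Central accuracy costs about $b^*dn$ dummies in total, which is modest only for small domains. Our lower bound shows that this cost is unavoidable against tracing colluders. It does not apply to systems that prevent tracing, for example by validating and re-randomizing ciphertexts. The exact constant for bounded coalitions remains open.

## References

1. T. Murakami, Y. Sei, R. Eriguchi. Augmented shuffle protocols for accurate and robust frequency estimation under differential privacy. IEEE S&P 2025. arXiv:2504.07362.
2. T. Murakami, Y. Sei, R. Eriguchi. Augmented shuffle differential privacy protocols for large-domain categorical and key-value data. NDSS 2026. arXiv:2509.02004.
3. T. Murakami, Y. Sei, R. Eriguchi. Fully oblivious differential privacy for frequency estimation in the augmented shuffle model with trusted processors. arXiv:2606.09402.
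4. C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.
5. A. Bittau et al. Prochlo: Strong privacy for analytics in the crowd. SOSP 2017.
6. A. Cheu, A. Smith, J. Ullman, D. Zeber, M. Zhilyaev. Distributed differential privacy via shuffling. EUROCRYPT 2019.
7. T. Wang et al. Improving utility and security of the shuffler-based differential privacy. PVLDB 2020.
8. X. Cao, J. Jia, N. Z. Gong. Data poisoning attacks to local differential privacy protocols. USENIX Security 2021.
9. B. Ghazi, R. Kumar, P. Manurangsi. Pure-DP aggregation in the shuffle model: Error-optimal and communication-efficient. ITC 2024.
10. Y. Huang, C. L. Canonne. Lemmas of differential privacy. arXiv:2211.11189.
11. Y. Lin, E. Wang, Y.-A. Ma, Y.-X. Wang. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.
12. B. Case, J. Honaker, M. Movahedi. The privacy-preserving padding problem. arXiv:2110.08177.
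13. V. Feldman, A. McMillan, K. Talwar. Counting on dummies: Privacy amplification with observable counts and truncated batches. arXiv:2610.42139.
14. A. Serjantov, R. Dingledine, P. Syverson. From a trickle to a flood: Active attacks on several mix types. Information Hiding 2002.
15. M. Hardt, K. Talwar. On the geometry of differential privacy. STOC 2010.
16. A. Padakandla, P. R. Kumar, W. Szpankowski. The trade-off between privacy and fidelity via Ehrhart theory. arXiv:1803.03611.
17. J. L. Hodges, E. L. Lehmann. Some problems in minimax point estimation. Ann. Math. Statist., 1950.
18. M. Fang, O. Zeitouni. Branching random walks in time inhomogeneous environments. Electron. J. Probab., 2012.

## Appendix A. Proofs of Statements in Section 4

### A.1 Proof of Theorem 2 and Corollary 1

Fix $i\notin\Omega$ and all inputs except $x_i$. The view in Definition 2 is a function of $\mathcal M_i(x_i)$. Indeed, $R\cap\Omega$ is read from the first component, and $Y$ is the second component plus $\sum_{l\notin R\cup\{i\}}\mathbf e_{x_l}$. When $\Omega=[n]\setminus\{i\}$, this function is invertible. Post-processing in both directions proves the first equivalence.

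For $i\notin B$,
$$\Pr[\mathcal M_i(a)=(B,y)]=p(B,y-\mathbf e_a)+p(B\cup\{i\},y).$$
Pure DP says that this is at most $e^\varepsilon$ times the same expression with $j$ in place of $a$. Substituting $y=z+\mathbf e_a$ gives (1), which holds trivially if $z$ has a negative entry.

In $\mathcal S_{\mathcal D,\beta}$, the set $R\setminus\{i\}$ and the $d$ coordinates of the second component are independent. Coordinate $x$ has law $P_1$, and the others have law $P_0$. Comparing inputs $a\ne j$ thus amounts to comparing $P_1\times P_0$ with $P_0\times P_1$. Their largest log-likelihood ratio is the stated sum. ∎

### A.2 Proof of Proposition 1

Each input is kept with probability $1-\mathbb EK/n$, so $\mathbb EY=(n-\mathbb EK)f+\mathbb EZ$. Hence (2) is unbiased, both before and after poisoning. After poisoning, the true frequency of $\mathcal T$ is at most $(nf_T+n')/(n+n')$, with equality when all fake inputs lie in $\mathcal T$. Subtracting $f_T$ gives $\lambda(1-f_T)$. ∎

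### A.3 Proof of Lemma 1

**Discretizing $\Phi$.** Since $\psi'(v)=\varepsilon+\log(1+1/v)\ge\varepsilon$, the function $\psi$ is an increasing bijection of $[0,\infty)$. Define
$$u(s)=\psi^{-1}\Big(\log\frac{1-s}{(e^\varepsilon-1)s}\Big)\quad(0<s<e^{-\varepsilon}),\qquad u(s)=0\quad(s\ge e^{-\varepsilon}).$$
Then $u$ is nonincreasing and $u(s)=O(\log(1/s))$ on $(0,1]$. For $v\ge0$, we have $u(s)>v$ exactly when $s<1/(1+(e^\varepsilon-1)e^{\psi(v)})$. By Fubini's theorem, $\Phi(\kappa)=\int_\kappa^1u(s)\,ds$.

Let $v_k=u(\frac{k+1}{n+1})$ and $T_k=\sum_{l=k}^{n-1}v_l$. By monotonicity, both $T_k$ and $(n+1)\Phi(k/n)$ lie between $(n+1)\Phi(\frac{k+1}{n+1})$ and $(n+1)\Phi(\frac k{n+1})$. These endpoints differ by at most $(n+1)\int_0^{1/(n+1)}u=O(\log n)$. Therefore, uniformly in $k$,
$$T_k=n\Phi(k/n)+O(\log n).\tag{6}$$

Let $\bar k$ be the least $k\ge0$ with $\frac{k+1}{n+1}\ge e^{-\varepsilon}$. For $\bar k\le k<n$ we have $r_k\ge1$. Hence $\rho(k,m)=1$ and $T_k=0$ for all $k\ge\bar k$ and $m\ge0$. With (6), this proves the lemma for $k\ge\bar k$. For $k<\bar k$ we have
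$$v_k>0,\qquad r_k=e^{-\psi(v_k)}<1.$$

**Part (a).** For $k<\bar k$, let $\theta_k=\varepsilon+\log(1+1/v_k)$. This sequence is nondecreasing, and substitution gives
$$e^{\varepsilon-\theta_k}+r_ke^{\theta_kv_k}=\frac{v_k}{1+v_k}+\frac1{1+v_k}=1.\tag{7}$$
We claim that $\rho(k,m)\le e^{\theta_k(m-T_k)}$ for $k<\bar k$ and $m\ge-1$. We use downward induction on $k$ and upward induction on $m$. The case $m=-1$ is trivial.

For $m\ge0$, we first note that
$$\rho(k+1,m)\le e^{\theta_k(m-T_{k+1})}.$$
If $m\ge T_{k+1}$, this holds because $\rho\le1$. Otherwise $k+1<\bar k$, and it follows from the claim for $k+1$ and from $\theta_k\le\theta_{k+1}$.

Now (4), (7), and $T_k=T_{k+1}+v_k$ give
$$\rho(k,m)\le e^{\theta_k(m-T_k)}\big(e^{\varepsilon-\theta_k}+r_ke^{\theta_kv_k}\big)=e^{\theta_k(m-T_k)},$$
which proves the claim. Since $\theta_k\ge\varepsilon$ and $\rho\le1$, we obtain $\rho(k,m)\le e^{-\varepsilon(T_k-m)}$. Together with (6), this proves (a).

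**Part (b).** Fix $k<\bar k$, and let $\ell=\lceil\sqrt n\rceil$. Put $c_i=k+i\ell$, and let $J$ be the least index with $c_J\ge\bar k$. Then $J=O(\sqrt n)$, and $c_J<n$ for large $n$. For $0\le i<J$, set
$$g_i=\lceil\ell v_{c_i}+\varepsilon^{-1}\log n\rceil,\qquad\eta=(1+e^\varepsilon)^{-\ell-g_0}.$$
We have $g_i\le g_0=O(\sqrt n\log n)$, so $\ell+g_i+1\le n$ for large $n$.

We show that for $i<J$ and $m\ge0$,
$$\rho(c_{i+1},m)\ge\eta\quad\Longrightarrow\quad\rho(c_i,m+g_i)\ge\eta.\tag{8}$$
Write $r=r_{c_i}$ and $g=g_i$. Under the hypothesis of (8), for $0\le s\le\ell$ and $0\le j\le g$,
$$\rho(c_{i+1}-s,\ m+j)\ge\eta\binom{s+j}jr^se^{\varepsilon j}.\tag{9}$$
To see this, note that the right side is at most $\eta(r+e^\varepsilon)^{s+j}\le1$, so the cap at $1$ in (4) cannot violate the bound. Inequality (9) then follows by induction on $s+j$ from (4), Pascal's rule, and $r_l\ge r$ for $l\ge c_i$.

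The standard estimate $\binom{\ell+g}g\ge\frac{(\ell+g)^{\ell+g}}{(\ell+g+1)\,\ell^\ell g^g}$ and $\psi'\ge\varepsilon$ give
$$\binom{\ell+g}ge^{\varepsilon g}\ge\frac{e^{\ell\psi(g/\ell)}}n\ge e^{\ell\psi(v_{c_i})}=r^{-\ell}.$$
Taking $s=\ell$ and $j=g$ in (9) proves (8).

Starting from $\rho(c_J,0)=1$ and applying (8) repeatedly gives $\rho(k,\sum_ig_i)\ge\eta$. By (4), $\rho(k,m+1)\ge\min\{1,e^\varepsilon\rho(k,m)\}$. Thus $\rho(k,m)=1$ whenever
$$m\ge\sum_{i<J}g_i+\lceil\varepsilon^{-1}\log(1/\eta)\rceil.$$
For $i\ge1$, monotonicity gives $\ell v_{c_i}\le\sum_{l=c_{i-1}}^{c_i-1}v_l$. Hence
$$\sum_{i<J}g_i\le T_k+\ell v_k+J(1+\varepsilon^{-1}\log n)=T_k+O(\sqrt n\log n).$$
Also $\log(1/\eta)=O(\sqrt n\log n)$. With (6), this proves (b). ∎

### A.4 Proof of Theorem 3

**Part (a).** Draw $\xi$ from the Dirichlet distribution with all $d$ parameters equal to $\sqrt n/d$. Draw the inputs independently from $\xi$. The loss is at least the Bayes risk, even if the estimator is given $R$, $Z$, and all kept inputs.

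Condition on this information, with $K=k$. The posterior of $\xi$ is Dirichlet with parameter sum $A=\sqrt n+n-k$ and some mean $\pi$. The discarded histogram is Dirichlet-multinomial, so its coordinate variances sum to
$$\frac{k(A+k)}{A+1}\,(1-\|\pi\|_2^2).$$
The posterior mean of $1-\|\xi\|_2^2$ is $\frac A{A+1}(1-\|\pi\|_2^2)$, and its prior mean is $\frac{\sqrt n}{\sqrt n+1}(1-\frac1d)$. Since $(R,Z)$ is independent of $\xi$ and the inputs, the Bayes risk for estimating $h$ given $K=k$ is
$$\frac{k(n+\sqrt n)}A\cdot\frac{\sqrt n}{\sqrt n+1}\Big(1-\frac1d\Big)=\Big(1-\frac1d\Big)\frac{nk}{n-k+\sqrt n}.$$
This is convex in $k$. Applying Jensen's inequality and dividing by $n^2$ proves (a).

**Part (b).** Fix $j$ and $a\ne j$, and let $P(k,m)=\Pr[K=k,\,Z_j=m]$. For $k<n$, sum (1) over all $z$ with $z_j=m$, all $B$ of size $k$, and all $i\notin B$. Both shifts of $z$ are injective, and each set of size $k+1$ arises $k+1$ times. Hence
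$$(n-k)P(k,m)\le e^\varepsilon(n-k)P(k,m-1)+(e^\varepsilon-1)(k+1)P(k+1,m).$$
Divide by $n-k$. Since $P\le1$ and $P(k,-1)=0$, induction along (4) gives $P(k,m)\le\rho(k,m)$.

By Lemma 1(a), for $x\ge0$,
$$\Pr[n\Phi(K/n)-Z_j\ge x]\le\frac{(n+1)n^Ce^{-\varepsilon x}}{1-e^{-\varepsilon}}.$$
Integrating the minimum of this bound and $1$ gives $\mathbb E[n\Phi(K/n)-Z_j]\le O(\log n)$. Finally, convexity gives $\mathbb E\,\Phi(K/n)\ge\Phi(\kappa)$. ∎

### A.5 Proof of Theorem 4

Here $p(B,z)$ is proportional to $F(|B|,z)/\binom n{|B|}$. With $z'=z+\mathbf e_a-\mathbf e_j$, condition (1) becomes
$$F(k,z)\le e^\varepsilon F(k,z')+r_kF(k+1,z+\mathbf e_a)\qquad(k<n).\tag{10}$$
We may assume $F(k,z)>0$. Let $m=\min z$.

Suppose the second term of (5) vanishes at $(k,z)$. Then $F(k,z)=\tau\rho(k,m)$. Monotonicity of $\rho$ gives
$$F(k,z')\ge\tau\rho(k,m-1),\qquad F(k+1,z+\mathbf e_a)\ge\tau\rho(k+1,m).$$
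The first inequality also holds if $z'$ has a negative entry, because then $m=0$. Thus (10) follows from (4).

Otherwise $k=k_0$ and $\|z-\nu\mathbf 1\|_1<2L$. Every $w\in\Lambda$ satisfies $\|w\|_\infty\le\|w\|_1/2$, so $m\ge m_0+1$ and $\min z'\ge m_0$. Both corresponding values of $\rho$ equal $1$. Therefore
$$F(k,z)=\omega(z-\nu\mathbf 1)\le e^\varepsilon\max\{\omega(z'-\nu\mathbf 1),\tau\}=e^\varepsilon F(k,z').$$
So (10) holds in both cases, and Theorem 2 applies. ∎

### A.6 Proof of Theorem 5

**The main noise.** Let $W\in\Lambda$ have law proportional to $\omega$. It is distributed as $d$ independent two-sided geometric variables conditioned on having sum zero. Each unconditioned variable has characteristic function $\chi(x)=1/(1+\sigma^2(1-\cos x))$, and $\chi'=-\sigma^2\chi^2\sin x$. Fourier inversion on $[-\pi,\pi]$ and two integrations by parts give
$$\mathbb EW_1^2=\frac{-\int\chi''\chi^{d-1}}{\int\chi^d}=\frac{(d-1)\int(\chi')^2\chi^{d-2}}{\int\chi^d}=\frac{d-1}{d+1}\,\sigma^2\,\frac{\int\chi^{d+1}\cos x}{\int\chi^d}.$$
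Since $0<\chi\le1$,
$$\mathbb E\|W\|_2^2\le\frac{d(d-1)}{d+1}\sigma^2\le(d-1)\sigma^2-\frac{\sigma^2}3.\tag{11}$$

**The rare branch.** Lemma 1(b) gives
$$\nu\le n\Phi(k_0/n)+O((\sqrt n+d)\log n).\tag{12}$$
Hence $2L+1\le N+1\le n^3$ for large $n$. In (5), $z$ determines $k$, and there are at most $(N+1)^d$ choices of $z$. The first term of (5) therefore has total weight at most $\tau n^{3d}\le n^{-12}$.

At most $(2s+1)^d$ points of $\Lambda$ have $\|w\|_1\le2s$. Thus
$$\sum_{w\in\Lambda}\min\{\omega(w),\tau\}\le\sum_{s\ge L}(2s+1)^de^{-\varepsilon s}=O(n^{-12}).$$
Here the first summand is at most $n^{-12}$, and successive summands have ratio at most $e^{d/L-\varepsilon}\le e^{-\varepsilon/2}$.

Every $w$ with $\omega(w)>\tau$ satisfies $\nu\mathbf 1+w\ge0$, and $\sum_w\omega(w)\ge1$. So the total weight of $F$ is at least $(1-O(n^{-12}))\sum_w\omega(w)$. It follows that
$$\Pr[K\ne k_0]=O(n^{-12}),\qquad\mathbb EK=k_0+O(n^{-11}).$$
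By symmetry, $\mathbb EZ_j=\nu+(\mathbb EK-k_0)/d$. Together with (12), this proves the bound on dummies.

**The loss.** Let $X=Z-\nu\mathbf 1-(K-k_0)f$. We always have $\|X\|_2\le2N\le2n^3$. Splitting the expectation according to the two terms of (5) gives
$$\mathbb E\|X\|_2^2\le\mathbb E\|W\|_2^2+O(n^{-6}).$$
Given $(K,Z)$, the kept histogram is multivariate hypergeometric. Its mean is $(n-K)f$, and its coordinate variances sum to $\frac{K(n-K)}{n-1}(1-\|f\|_2^2)$. Also $\mathbb E[Y\mid K,Z]$ differs from $X$ by a constant vector. The law of total variance and $\|f\|_2^2\ge1/d$ give
$$\sum_j\mathbb V[Y_j]\le\Big(1-\frac1d\Big)\frac{k_0(n-k_0)}{n-1}+\mathbb E\|W\|_2^2+O(n^{-6}).$$
The expected squared error of (2) is this sum of variances divided by $(n-\mathbb EK)^2=(1-O(n^{-12}))(n-k_0)^2$. The numerator is $O(n)$, so for large $n$ the slack $\sigma^2/3$ in (11) absorbs all error terms. ∎

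### A.7 Proof of Theorem 6

Let $b\le b^*$. Every feasible protocol has an item $j$ with $\mathbb EZ_j\le bn$. Theorem 3(b) gives $\Phi(\kappa)\le b+o(1)$, uniformly over such protocols. Since $\Phi$ is strictly decreasing on $[0,e^{-\varepsilon}]$, we get $\kappa\ge\kappa_b-o(1)$. Theorem 3(a) now gives the lower bound.

For the upper bound, fix $\kappa'\in(\kappa_b,e^{-\varepsilon})$ and take $k_0=\lfloor\kappa'n\rfloor$. We have $\Phi(\kappa')<b$ and $(\sqrt n+d)\log n=o(n)$. By Theorems 4 and 5, the protocol is feasible for large $n$, and its loss is at most
$$\Big(1-\frac1d\Big)\Big(\frac{\kappa'}{1-\kappa'}+o(1)\Big)\frac1n.$$
Letting $\kappa'$ decrease to $\kappa_b$ proves (a). For (b), apply Theorems 4 and 5 with $k_0=0$. ∎

### A.8 Proof of Theorem 7

**Upper bound.** Put
$$\beta=1-e^{-\varepsilon/2},\qquad\nu=L=\Big\lceil\frac{t\log(1/\beta)+(3d+13)\log n}\varepsilon\Big\rceil=O(t).$$
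Let $\tau=e^{-\varepsilon L}$ and $\tau'=(e^{\varepsilon/2}+1)\beta^{-t}\tau$. For $z\ge0$ with $|z|=d\nu+|B|$, take $p(B,z)$ proportional to
$$\tau'\beta^{n-|B|}(1-\beta)^{|B|}+1_{B=\emptyset}\big(\omega(z-\nu\mathbf 1)-\tau\big)_+.$$
For large $n$, the first term has total weight at most $\tau'n^{3d}\le n^{-12}$. The calculation in A.6, with $k_0=0$, gives the stated loss and $\nu+o(1)$ expected dummies per item.

For privacy, fix $|\Omega|\le t$ and $\Omega$-neighboring $D,D'$ that differ at user $i$. Fix a view $(Y,R\cap\Omega)=(y,B')$ with $|y|=n+d\nu$. Consider independent sampling at rate $\beta$. Let $Q$ be the probability, under this sampling, that $R\cap\Omega=B'$ and the kept histogram of the users other than $i$ is at most $y$.

The first term contributes at most $\tau'Q$ to the weight of this view under $D$. Under $D'$ it contributes at least $e^{-\varepsilon/2}\tau'Q$, by discarding user $i$. This leaves a slack of at least $(e^{\varepsilon/2}-1)\tau'Q$ in the DP inequality.

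The second term contributes $1_{B'=\emptyset}\big(\max\{\omega(y-h-\nu\mathbf 1),\tau\}-\tau\big)$ under $D$. This exceeds $e^\varepsilon$ times its counterpart under $D'$ by at most $(e^\varepsilon-1)\tau$. It is positive only when $B'=\emptyset$ and $y\ge h$. In that case $Q=\beta^{|\Omega|}\ge\beta^t$, so the slack is at least $(e^\varepsilon-1)\tau$. The DP inequality follows.

**Lower bound.** By Theorem 3(a), loss $o(1/n)$ forces $\kappa=o(1)$. Relabel the users by a secret uniform permutation. This preserves the law of $(K,Z)$ and, since DP is closed under mixtures, preserves privacy. We may therefore assume that $R$ is uniform given $K$.

Suppose that some item $j$ has $\mathbb EZ_j=o(t)$ along a subsequence. Let
$$s=1+\lceil8\max\{\mathbb EZ_j,\kappa t\}\rceil=o(t).$$
Choose disjoint sets $\Omega$ and $I$ of sizes $t$ and $s$. Let $D$ contain no item $j$, and obtain $D'$ by changing the inputs in $I$ to $j$. Consider the event
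$$E=\{Y_j<s/2,\ \ |R\cap\Omega|<s/2\}.$$
Markov's inequality gives $\Pr_D[E]\ge1/2$.

Under $D'$, the event requires $|R\cap I|>s/2>|R\cap\Omega|$. Condition on $|R\cap(I\cup\Omega)|=g$, where $g>s/2$. These $g$ users form a uniform subset of $I\cup\Omega$. By a union bound, at least half of them lie in $I$ with probability at most $2^g(s/t)^{g/2}$. Once $4s\le t$, this is at most $(4s/t)^{s/4}$.

Group privacy over the $s$ users in $I$ now gives
$$\frac12\le\Big(\frac{4e^{4\varepsilon}s}t\Big)^{s/4}.$$
The right side tends to zero because $1\le s=o(t)$, which is a contradiction. ∎
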